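# How Much Diversity Does Arrow's Theorem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lara, Rajsbaum and Raventós-Pujol proved Arrow's theorem for domains that are *polarized* and *diverse* over triples of alternatives. Their diversity condition demands exponentially many violations of Sen's value restriction. We ask how many are necessary. Consider strict preferences, $n\ge3$ voters, $m\ge 3$ alternatives, and a domain that is either polarized and Arrow-inconsistent, or super-Arrovian. We show that its Condorcet triangles divide the voters in at least $n-2$ different ways, and that the extremal families are exactly those given by trivalent trees on the voters. We then count profiles. Let $h=\lfloor (m-1)^2/4\rfloor$. For $m\ge9$, the least possible number of profiles violating value restriction is exactly $\lceil n/h\rceil$, except perhaps for six values of $n$, where it is at most one more. For every $m\ge3$ it is $(1+o(1))\,n/h$ as $n\to\infty$. For $m\ge7$, a single profile added to Sen's domain can force a dictator if and only if $n\le h$.

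## 1 Introduction

Arrow's theorem [1] says that, on the unrestricted domain, unanimity and independence of irrelevant alternatives imply dictatorship. Sen's value restriction [15] is a classical way out. It excludes the profiles in which three voters rank some triple as $abc$, $bca$ and $cab$. With at least three voters, non-dictatorial rules exist on what remains. We call the excluded profiles *diverse*.

Lara, Rajsbaum and Raventós-Pujol [10] work in the simplicial framework of Baryshnikov [2] and of Rajsbaum and Raventós-Pujol [13]. They derive dictatorship from two conditions on the 2-skeleton of the complex $N_D$ that represents a domain $D$. The first, *polarization over triples*, can be met with value-restricted profiles alone. The second, *diversity over triples*, requires a Condorcet triangle for almost every pair of coalitions.

This separation suggests a quantitative question. **Once a domain is polarized, how much diversity does it take to force a dictator?** Equivalently, as we will see, how many profiles must be added to Sen's domain before Arrow's theorem holds again?

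### 1.1 Our Contributions

We measure diversity in two ways, always assuming $n\ge 3$ and $m\ge3$. The lower bounds apply to every Arrow-inconsistent domain that is polarized over triples, and to every super-Arrovian domain. Some such assumption is needed, since a domain consisting of one unanimous profile is trivially Arrow-inconsistent.

We first count Condorcet triangles by their *type*, which records how a triangle divides the voters and forgets the alternatives. The condition of [10] requires $\Omega(4^n)$ types. Theorem 7 shows that the minimum is $n-2$, whatever the number of alternatives. It also identifies all extremal families: they come from the trivalent trees whose leaves are the voters.

We then count diverse profiles. This is harder, because a profile carries $\binom m3$ triangles, and these cannot be chosen independently. Write $\delta(m,n)$ for the minimum and put $h=\lfloor (m-1)^2/4\rfloor$. Our main result, Theorem 14, gives

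$$\delta(m,n)=\lceil n/h\rceil\qquad\text{for } m\ge9,\quad n\notin\{2h-1,\,2h,\,3h-3,\,3h-2,\,3h-1,\,3h\}.$$

For the six remaining values we determine $\delta$ only to within one. The theorem also gives the exact value for $m\in\{3,4\}$, the exact value for $m\in\{7,8\}$ when $n\le h$ or $n>8h$, and the asymptotics for every $m$. For instance, with 21 alternatives and 100 voters, one additional profile eliminates every non-dictatorial rule on Sen's domain. With 101 voters, no single profile does.

### 1.2 Additional Related Work

Fishburn and Kelly [9] introduced super-Arrovian domains. Dasgupta [5] proved that, for fixed $m$, the smallest ones have $\Theta(2^n)$ profiles. These works count all profiles, whereas we count only the diverse ones, and our extremal domains are not small in their sense. D'Antoni [4] and Livson and Prokopenko [11] prove Arrow's theorem by constructing a cycle for each given non-dictatorial rule. Our question is how few profiles defeat all such rules at once. Feldman and Serrano [8] give sufficient diversity conditions for single-profile impossibility theorems under neutrality and monotonicity.

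Several ingredients are known. Lemma 1 is standard; see [15, 16] for rules on domains without Condorcet triples. The sufficiency of $n-2$ types is the classical argument that repeatedly splits a decisive coalition. Its version for trees is the easy direction of the duality between tangles and branch decompositions [14]. What is new in Theorem 7 is the lower bound and the description of equality.

For the lower bound on profiles we use a digraph with one arc for each lone dissenter. This is the *critical digraph* of Maurer and Rabinovitch [12], who showed that an irredundant realizer of an $m$-element antichain has at most $\lfloor m^2/4\rfloor$ members for $m\ge4$. Our digraphs satisfy an additional condition, which lowers the bound to $h$ for $m\ge7$. Proving this uses the classical count for non-bipartite triangle-free graphs [7]. In the upper bound we address voters by rows and columns, as Chen's product encoding [3] does for Boolean variables.

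## 2 Preliminaries

### 2.1 Preference Domains and Social Welfare Functions

Let $X$ be a set of $m\ge3$ alternatives and $N$ a set of $n$ voters. We assume $n\ge3$, except that smaller non-empty societies may arise when we delete voters. Let $W(X)$ be the set of strict total orders on $X$, written as words from best to worst. A *profile* is an element $\vec P=(P_i)_{i\in N}$ of $W(X)^n$, and a *domain* is a non-empty set of profiles. When the profile is understood, we write
$$[ab]=\{i\in N: aP_ib\}.$$

A *social welfare function* on $D$ is a map $F\colon D\to W(X)$. It is *Arrovian* if it satisfies two conditions:

- *Unanimity:* it ranks $a$ over $b$ whenever $[ab]=N$.
- *Independence:* for all distinct $a,b$, its ranking of $a$ and $b$ depends only on $[ab]$.

It is *dictatorial* if there is a voter $i$ with $F(\vec P)=P_i$ for all $\vec P\in D$. A domain is *Arrow-inconsistent* if all its Arrovian functions are dictatorial. It is *super-Arrovian* if every domain containing it is Arrow-inconsistent.

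### 2.2 Condorcet Triangles

The complex $N_D$ has a vertex $U_{ab}^G=U_{ba}^{G^c}$ whenever $[ab]=G$ in some profile of $D$. A set of vertices is a simplex if one profile realizes all of them. By a *triangle* we always mean a simplex of the form
$$\{U_{ab}^{G},\,U_{bc}^{G'},\,U_{ca}^{G''}\}.$$
It represents the restriction of a profile to $\{a,b,c\}$.

**Definition 1.** A triangle is *Condorcet* if three voters rank its alternatives by the three rotations of one order. A profile is *diverse* if one of its triangles is Condorcet.

The profiles that are not diverse are exactly the value-restricted ones [6, Section 3.10]. They form *Sen's domain* $V$. A triangle with a unanimous pair is never Condorcet. Hence we can extend a profile on a triple to $X$ without creating further Condorcet triangles, by putting the other alternatives at the bottom in a common order.

**Definition 2.** The *split* of a coalition $G$ is the unordered pair $\{G,G^c\}$. The *type* of the triangle displayed above is the set of splits of $G$, $G'$ and $G''$. The *type* of a partition of $N$ into three non-empty blocks is the set of splits of its blocks.

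### 2.3 Polarization and Diversity over Triples

We recall the two classes of [10].

A domain is in $\mathcal D^{\rm PT}$ (*polarization*) if the following holds for each coalition $G\ne\varnothing,N$ and each triple $Y$. There is a 3-cycle $\tau$ of $Y$ such that, for every $P\in W(Y)$, some profile of the domain has $G$ ranking $Y$ by $P$ and $G^c$ ranking $Y$ by the relabelled order $\tau P$. We use only two consequences. Every domain containing $V$ is in $\mathcal D^{\rm PT}$. Also, in a domain of $\mathcal D^{\rm PT}$, every singleton occurs as some $[ab]$.

A domain $D$ is in $\mathcal D^{\rm DT}$ (*diversity*) if, for all incomparable coalitions $G$ and $G'$, the complex $N_D$ contains some triangle
$$\{U_{ab}^{G},\,U_{bc}^{G'},\,U_{ca}^{(G\cap G')^c}\}. \tag{1}$$
This triangle is Condorcet when $G\cap G'\neq\varnothing$. There are $(1-o(1))4^n$ such ordered pairs, and one type serves at most 36 of them. So these domains have $\Omega(4^n)$ types of Condorcet triangles.

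**Definition 3.** Let $\delta(m,n)$ be the least number of diverse profiles in an Arrow-inconsistent domain of $\mathcal D^{\rm PT}$.

### 2.4 Simple Games

A *game* is a family $\mathcal W$ of coalitions that is closed under supersets and contains exactly one of $G$ and $G^c$ for every $G$. Its members *win*. Any two winning coalitions intersect. The *outcome* $F_{\mathcal W}(\vec P)$ is the tournament in which $a$ beats $b$ if and only if $[ab]$ wins.

**Lemma 1.**

1. Every game has a transitive outcome at every profile of $V$.
2. If $V\subseteq D$, then every Arrovian function on $D$ equals $F_{\mathcal W}$ for some game $\mathcal W$.

A proof is in Appendix A.1.

## 3 From Domains to Forcing Sets

**Definition 4.** A set $S$ of profiles is *forcing* if every game whose outcomes on $S$ are all transitive has a winning singleton.

**Proposition 2.**

1. If $D$ is super-Arrovian, or is Arrow-inconsistent and in $\mathcal D^{\rm PT}$, then $D\setminus V$ is forcing.
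2. If $S$ is forcing, then $V\cup S$ is super-Arrovian and in $\mathcal D^{\rm PT}$.

*Proof.* Let $D\in\mathcal D^{\rm PT}$ be Arrow-inconsistent, and let $\mathcal W$ have transitive outcomes on $D\setminus V$. By Lemma 1, $F_{\mathcal W}$ is an Arrovian function on $D$, so it has a dictator $i$. Some profile of $D$ has $[ab]=\{i\}$ for some $a,b$, and hence $\{i\}$ wins. If $D$ is super-Arrovian, apply this argument to $D\cup V$.

For part 2, an Arrovian function on a domain containing $V\cup S$ is some $F_{\mathcal W}$, by Lemma 1. Since $S$ is forcing, some $\{i\}$ wins. Then the winning coalitions are those containing $i$, so $i$ is a dictator. ∎

Thus $\delta(m,n)$ is the least size of a forcing set. It is also the least number of diverse profiles in a super-Arrovian domain, and the least number of profiles whose addition makes $V$ Arrow-inconsistent.

Our lower bounds rest on the next two lemmas.

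**Lemma 3.** Let $S$ be forcing and $\varnothing\neq N'\subseteq N$. Restrict the profiles of $S$ to the voters of $N'$, and keep those that are still diverse. The resulting set is forcing for $N'$.

*Proof.* Let $\mathcal W'$ be a game on $N'$ with transitive outcomes on the profiles kept. By Lemma 1, its outcomes on the other restricted profiles are transitive too. The game $\{G: G\cap N'\in\mathcal W'\}$ on $N$ has these same outcomes on $S$. So it has a winning singleton, which also wins in $\mathcal W'$. ∎

**Definition 5.** A profile *pins* voter $i$ if there are alternatives $a,b,z$ such that
$$bP_izP_ia,\qquad [ba]=\{i\},\qquad [bz]\neq\{i\},\qquad [za]\ne\{i\}.$$

In this situation, some other voter ranks the triple as $abz$ and a third ranks it as $zab$. The triangle is therefore Condorcet, and its type contains the split of $\{i\}$.

**Lemma 4.** If $n\ge3$ and $S$ is forcing, then every voter is pinned by some profile of $S$.

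*Proof.* Fix $i$. Let $\mathcal W$ consist of $N\setminus\{i\}$ and all coalitions that properly contain $\{i\}$. This is a game without a winning singleton, so its outcome at some $\vec P\in S$ has a cyclic triple. Name the triple so that $bP_izP_ia$.

The outcome is obtained from $P_i$ by reversing the pairs on which $i$ is opposed by everyone else. To produce a cycle, the reversed pairs of the triple must be either $\{a,b\}$ alone, or exactly $\{b,z\}$ and $\{z,a\}$. In the second case all other voters rank the triple as $azb$, so $\{a,b\}$ is reversed as well, a contradiction. The first case says that $\vec P$ pins $i$. ∎

Our constructions rest on the following observation.

**Lemma 5.** Suppose that in $\vec P$ every voter ranks $c_1,\dots,c_r$, where $r\ge2$, by a rotation of $c_1c_2\cdots c_r$. If $F_{\mathcal W}(\vec P)$ is transitive, then for some rotation the coalition of voters using it wins.

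*Proof.* By transitivity, $c_{x+1}$ beats $c_x$ for some $x$, with indices modulo $r$. The coalition $[c_{x+1}c_x]$ consists of the voters whose rotation begins with $c_{x+1}$. ∎

## 4 Counting Condorcet Triangles

A *trivalent tree on $N$* is a tree with leaf set $N$ whose other vertices have degree three. It has $n-2$ internal vertices. Each of them partitions $N$ into three *branches*, and we call the types of these partitions the *types of the tree*. The *cherry on $\{i,j\}$* is the type of the partition $(\{i\},\{j\},N\setminus\{i,j\})$.

**Lemma 6.** If the type of a Condorcet triangle contains the splits of $\{i\}$ and $\{j\}$, where $i\neq j$, then it is the cherry on $\{i,j\}$.

*Proof.* Take three voters whose rankings are the rotations of one order. On each pair of alternatives, one of them is opposed by the other two, namely the one who puts that pair first and last. So $i$ and $j$ are two of these voters. Call the third $l$.

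The pairs on which $i$ and $j$ stand alone are the two consecutive pairs in the ranking of $l$. Every voter outside $\{i,j\}$ agrees with $l$ on both, and hence has the same ranking as $l$. ∎

**Theorem 7.** Let $n\ge3$ and $m\ge3$.

1. Suppose that $D$ is super-Arrovian, or is Arrow-inconsistent and in $\mathcal D^{\rm PT}$. Then the Condorcet triangles of $N_D$ have at least $n-2$ types. If they have exactly $n-2$, these are the types of a trivalent tree on $N$.
2. Suppose that $V\subseteq D$ and that $N_D$ has a Condorcet triangle of each type of some trivalent tree on $N$. Then $D$ is super-Arrovian. For every tree there is such a domain with no other types of Condorcet triangles.

*Proof.* By Proposition 2, it suffices to prove the conclusion of part 1 for forcing sets. We use induction on $n$. If $n=3$, Lemma 4 gives a Condorcet triangle. Every such triangle has the type of the partition into singletons, which is the type of the unique tree.

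Let $n\ge4$, and suppose that a forcing set has $t\le n-2$ types of Condorcet triangles. By Lemma 4, we can assign to each voter $i$ one of these types that contains the split of $\{i\}$. By Lemma 6, no type is assigned to three voters. So at least two types are assigned to two voters each. They are cherries on disjoint pairs $\{i,j\}$ and $\{i',j'\}$.

Delete $j$. The type of a restricted triangle depends only on its original type, and no triangle becomes Condorcet. Triangles whose type is the cherry on $\{i,j\}$ acquire a unanimous pair, so they cease to be Condorcet. By Lemma 3 and induction, at least $n-3$ types remain. Hence $t=n-2$, and the types other than this cherry restrict bijectively to the types of a tree $T$ on $N\setminus\{j\}$.

In the same way, the types other than the cherry on $\{i',j'\}$ restrict bijectively to the types of a tree $T'$ on $N\setminus\{j'\}$. One of them is the cherry on $\{i,j\}$. So $i$ and $j$ have a common neighbour in $T'$, and no other type of $T'$ has a split separating them. The cherry on $\{i',j'\}$ does not separate them either.

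Therefore, in every original type except their own cherry, $i$ and $j$ lie on the same side of each split. Replace the leaf $i$ of $T$ by an internal vertex with leaves $i$ and $j$. The resulting tree has exactly the original types. This proves part 1.

For part 2, let $\mathcal W$ have transitive outcomes on $D$. If a Condorcet triangle has the type of a partition, then voters in the same block rank the triple alike. So the three blocks use the three rotations of one order. By Lemma 5, every internal vertex of the tree has a winning branch.

Start at an internal vertex and keep stepping toward a winning branch. We never step back, because the complement of a winning coalition loses. So we reach a leaf, and its singleton wins. Thus $D$ is forcing, and Proposition 2 applies.

Finally, given a tree, add to $V$ one profile for each internal vertex. Its three branches rank a fixed triple by the three rotations of one order, with the other alternatives at the bottom in a common order. ∎

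## 5 Counting Diverse Profiles

Throughout this section,
$$p=\lfloor (m-1)/2\rfloor,\qquad q=\lceil (m-1)/2\rceil,\qquad h=pq=\lfloor (m-1)^2/4\rfloor .$$
Note that $h\ge m-2$ always, and that $h\ge m$ when $m\ge6$.

### 5.1 How Many Voters One Profile Can Pin

An order *agrees* with an arc $a\to b$ if it ranks $a$ over $b$.

**Definition 6.** Let $E$ be an orientation of a simple graph on $X$. A *witness* for an arc $a\to b$ is an alternative $z$ such that some order ranks $b$ over $z$ over $a$ and agrees with every other arc. We call $E$ *witnessed* if every arc has a witness.

**Lemma 8.** If $E$ is acyclic, witnessed and has more than $h$ arcs, then $m\le6$ and $X$ is covered by two disjoint directed paths. A single vertex counts as a path.

The proof is in Appendix A.2.

**Proposition 9.** If a set of $k$ profiles is forcing, then $n\le kh+2$. If also $m\ge7$ and $n\ge3$, then $n\le kh$.

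*Proof.* We use induction on $k$, and may assume $n\ge3$. If no profile of the set pins more than $h$ voters, Lemma 4 gives $n\le kh$.

Suppose then that $\vec P$ pins more than $h$ voters. For each of them, choose $a,b,z$ as in Definition 5 and draw the arc $a\to b$. That voter is the only one who disagrees with this arc. Since $n\ge3$, different voters give different pairs of alternatives. The resulting digraph $E$ is witnessed, by the orders of the pinned voters.

If $E$ has a directed cycle, every voter disagrees with one of its arcs, so $n\le m$. Both assertions follow.

Otherwise Lemma 8 gives $m\le6$, which completes the proof for $m\ge7$. It also gives two disjoint directed paths covering $X$. These have $m-2<n$ arcs in total. Delete the corresponding $m-2$ voters. The remaining voters agree with both paths. Every triple has two alternatives on the same path, so the restriction of $\vec P$ is not diverse. By Lemma 3 and induction,
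$$n-(m-2)\le(k-1)h+2 .$$
Since $m-2\le h$, we get $n\le kh+2$. ∎

### 5.2 Windows and Grids

Fix a game $\mathcal W$. A map defined on $N$ is *decided* if one of its fibres wins. For an interval $I$ of integers, let $\mathrm{cl}_I$ send each integer to the nearest point of $I$.

For $r\ge3$, define the *windows*
$$I^r_s=\{(s-1)(r-2)+1,\ \dots,\ (s-1)(r-2)+r\},\qquad s=1,2,\dots$$
Consecutive windows share two points, and the first $k$ windows cover $\{1,\dots,k(r-2)+2\}$.

**Lemma 10.** Let $g\colon N\to\{1,\dots,k(r-2)+2\}$. If $\mathrm{cl}_{I^r_s}\circ g$ is decided for $s=1,\dots,k$, then $g$ is decided.

*Proof.* Suppose that no fibre of $g$ wins. Then for each $s$ one of the coalitions
$$L_s=\{i: g(i)\le\min I^r_s\},\qquad R_s=\{i: g(i)\ge\max I^r_s\}$$
wins. Since $L_1$ is a fibre of $g$, the coalition $R_1$ wins. If $R_s$ wins and $s<k$, then its complement $L_{s+1}$ loses, so $R_{s+1}$ wins. Hence $R_k$ wins. But $R_k$ is a fibre of $g$, a contradiction. ∎

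We now fit $h$ triangles of the form (1) into a single profile.

**Definition 7.** Let $m\ge5$, let $\rho,\kappa\colon N\to\mathbb Z$, and let $I$ and $J$ be intervals of sizes $p$ and $q$. Name the alternatives $a_x$ for $x\in I$, $b_y$ for $y\in J$, and $z$. The *grid profile of $I\times J$* is defined as follows.

For voter $i$, put $x=\mathrm{cl}_I(\rho(i))$ and $y=\mathrm{cl}_J(\kappa(i))$. List the $a$'s in the rotation of their index order that ends with $a_x$. Continue with $z$, and then with the $b$'s in the rotation of their index order that begins with $b_y$. Finally, rearrange the three consecutive entries $a_x,z,b_y$ according to this table.

| | $\kappa(i)\in J$ | $\kappa(i)\notin J$ |
|---|---|---|
| $\rho(i)\in I$ | $b_y\,z\,a_x$ | $z\,a_x\,b_y$ |
| $\rho(i)\notin I$ | $a_x\,b_y\,z$ | $a_x\,z\,b_y$ |

**Lemma 11.** Suppose that the outcome at the grid profile of $I\times J$ is transitive.

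1. The maps $\mathrm{cl}_I\circ\rho$ and $\mathrm{cl}_J\circ\kappa$ are decided.
2. If $(x,y)\in I\times J$ and both $\rho^{-1}(x)$ and $\kappa^{-1}(y)$ win, then their intersection wins.

*Proof.* Part 1 is Lemma 5, applied to the $a$'s and to the $b$'s. For part 2, the table gives
$$[b_yz]=\kappa^{-1}(y),\qquad [za_x]=\rho^{-1}(x),\qquad [b_ya_x]=\rho^{-1}(x)\cap\kappa^{-1}(y).$$
So $b_y$ beats $z$ and $z$ beats $a_x$. By transitivity, $b_y$ beats $a_x$. ∎

**Lemma 12.** Let $r=\max(m,h)$ and $k\ge1$, and let $g$ be a map on $N$ with at most $k(r-2)+2$ values. There is a set of at most $k$ profiles such that $g$ is decided by every game with transitive outcomes on them. In particular,
$$\delta(m,n)\le\lceil (n-2)/(r-2)\rceil .$$

*Proof.* By Lemma 10, it suffices to treat $k=1$. If $r=m$, give the fibres of $g$ different rotations of one order on $X$ and apply Lemma 5.

Otherwise $r=h$ and $m\ge7$. Identify the values of $g$ with points of a $p\times q$ rectangle, so that $g=(\rho,\kappa)$, and take the grid profile of this rectangle. By Lemma 11, a fibre of $\rho$ and a fibre of $\kappa$ win, and so does their intersection, which is a fibre of $g$.

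For the last assertion, take $g$ injective. ∎

Lemma 12 handles only $h-2$ new voters per profile when $m$ is large. To recover the missing two, we let the windows overlap in the rows and in the columns, but never in both for the same pair of profiles.

**Proposition 13.**

1. If $m\ge5$, then $\delta(m,n)\le n/h+4\sqrt{n/h}+3$.
2. Suppose that $m\ge9$ and $k\ge4$, or that $m\ge7$ and $k\ge9$. If $n\le kh$, then $\delta(m,n)\le k$.

*Proof.* In both parts we choose an injection $(\rho,\kappa)$ of $N$ into a union of $p\times q$ rectangles, and include the grid profile of each rectangle. It is then enough to ensure that $\rho$ and $\kappa$ are decided. Indeed, winning fibres $\rho^{-1}(x)$ and $\kappa^{-1}(y)$ must intersect, and by injectivity their intersection is a singleton. So $(x,y)$ lies in one of the rectangles, and this singleton wins by Lemma 11(2).

For part 1, let $t=\lceil\sqrt{n/h}\,\rceil$ and tile a $tp\times tq$ array with $t^2$ rectangles. Each of $\rho$ and $\kappa$ has at most $t(m-2)$ values. By Lemma 12, $t$ further profiles for each ensure that it is decided. The total is at most $t^2+2t\le n/h+4\sqrt{n/h}+3$.

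For part 2, we first find a permutation $\pi$ of $\{1,\dots,k\}$ for which the rectangles
$$I^p_s\times I^q_{\pi(s)},\qquad s=1,\dots,k,$$
are pairwise disjoint.

- Let $m\ge9$ and $k\ge4$. Then $p,q\ge4$, so windows whose indices differ by at least 2 are disjoint. List $2,4,\dots$ and then $1,3,\dots$. Consecutive entries differ by at least 2.
- Let $m\ge7$ and $k\ge9$. Then $p,q\ge3$, so windows whose indices differ by at least 3 are disjoint. List $3,6,9,\dots$, then $2,5,8,\dots$, then $1,4,7,\dots$. Entries at most two places apart differ by at least 3.

In either case, let $\pi(s)$ be the $s$-th entry. The rectangles contain $kh\ge n$ points, so $N$ injects into their union. Every window $I^p_s$ and every window $I^q_s$ with $s\le k$ is a side of one of them. By Lemmas 11(1) and 10, transitivity on these $k$ grid profiles already implies that $\rho$ and $\kappa$ are decided. ∎

### 5.3 The Main Theorem

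**Theorem 14.** Let $m\ge3$, $n\ge3$ and $h=\lfloor (m-1)^2/4\rfloor$.

1. We have $(n-2)/h\le\delta(m,n)\le n/h+4\sqrt{n/h}+3$.
2. If $m\in\{3,4\}$, then $\delta(m,n)=\lceil (n-2)/h\rceil$.
3. If $m\ge7$, then $\delta(m,n)\ge\lceil n/h\rceil$, with equality when $n\le h$ or $n>8h$.
4. If $m\ge9$, then $\delta(m,n)=\lceil n/h\rceil$ for all
$$n\notin\{2h-1,\,2h,\,3h-3,\,3h-2,\,3h-1,\,3h\}.$$
For these six values, $\delta(m,n)\le\lceil n/h\rceil+1$.

*Proof.* All the lower bounds come from Proposition 9. For $m\in\{3,4\}$ we have $h=m-2$, so Lemma 12 gives part 2. Part 1 follows from part 2 and Proposition 13(1).

Let $m\ge7$ and $k=\lceil n/h\rceil$. Lemma 12 settles $k=1$ and Proposition 13(2) settles $k\ge9$. This proves part 3.

If $m\ge9$, Proposition 13(2) settles every $k\ge4$. By Lemma 12, two profiles suffice when $n\le2h-2$, and three suffice when $n\le3h-4$. This leaves the six listed values. Three profiles suffice for the first two, because $2h\le3h-4$. Four suffice for the others, by Proposition 13(2). ∎

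Combining part 3 with Proposition 2 gives the threshold for a single profile.

**Corollary 15.** Let $m\ge7$ and $n\ge3$. There is a profile $\vec P$ such that $V\cup\{\vec P\}$ is Arrow-inconsistent if and only if $n\le\lfloor (m-1)^2/4\rfloor$.

## 6 Conclusions

A super-Arrovian domain has exponentially many profiles, but only about $4n/(m-1)^2$ of them need to violate value restriction. Additional alternatives reduce the number of diverse profiles required, although they never bring the number of types of Condorcet triangles below $n-2$.

We have not determined $\delta$ exactly for the six values in Theorem 14(4), for $m\in\{5,6\}$ in general, or for all $n$ with $h<n\le8h$ when $m\in\{7,8\}$. It would also be interesting to describe the smallest forcing sets of profiles, as Theorem 7 does for types.

## A Appendix

### A.1 Proof of Lemma 1

If $a$ beats $b$, $b$ beats $c$ and $c$ beats $a$, then the winning coalitions $[ab]$, $[bc]$ and $[ca]$ intersect pairwise. This gives voters with rankings $abc$, $bca$ and $cab$, which proves part 1.

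For part 2, let $F$ be Arrovian on $D\supseteq V$. Say that $G$ *carries* $ab$ if $F$ ranks $a$ over $b$ at the profiles with $[ab]=G$. Such profiles exist in $V$. Suppose that $G$ carries $ab$, let $c\notin\{a,b\}$, and let $G\subseteq G'$. Both profiles below have a unanimous pair, so they extend to members of $V$.

- Let $G$ use $abc$, let $G'\setminus G$ use $bac$, and let the rest use $bca$. Then $F$ ranks $a$ over $b$ over $c$, so $G'$ carries $ac$.
- Let $G$ use $cab$ and let the rest use $bca$. Then $F$ ranks $c$ over $a$ over $b$, so $G$ carries $cb$.

Taking $G'=G$, we may replace either entry of a carried pair by a third alternative. These moves connect all ordered pairs. So a coalition that carries one pair carries all of them.

Let $\mathcal W$ be the family of such coalitions. The first item shows that it is closed under supersets. Moreover, $G$ carries $ab$ exactly when $G^c$ does not carry $ba$. Hence $\mathcal W$ is a game and $F=F_{\mathcal W}$. ∎

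### A.2 Proof of Lemma 8

Adjacency and cycles refer to the underlying graph unless we say "directed". The hypotheses and the conclusion are preserved by reversing all arcs. We use three facts.

**(C)** *Every cycle has at least two arcs in each direction around it.* It is not directed, since $E$ is acyclic. If exactly one arc went against the others, an order reversing that arc and agreeing with the rest would contain a cycle. In particular, the graph is triangle-free.

**(W1)** *If $z$ witnesses $a\to b$, there is no directed path from $a$ to $z$, or from $z$ to $b$, that avoids this arc.* This is immediate from Definition 6.

**(W2)** *Let $z$ witness $a\to b$. If $z$ is adjacent to $b$, then $b\to z$, and $b$ is the only common neighbour of $a$ and $z$. If $z$ is adjacent to $a$, then $z\to a$, and $a$ is the only common neighbour of $z$ and $b$.* In the first case, (W1) excludes $z\to b$. Another common neighbour $b'$ would satisfy $a\to b'\to z$ by (C), contradicting (W1). The second case is symmetric.

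**Small cases.** If $m=3$, take one arc and the remaining vertex. If $m=4$, the graph has at least three edges and no triangle. So it has two disjoint edges or is a star with three edges. In a star, a witness for any arc is adjacent to the centre, and (W2) gives a directed path on three vertices. In each case we have the required paths.

From now on $m\ge5$.

**Step 1: the graph is not bipartite.** Suppose that it has sides $Y$ and $Y'$. If no vertex of $Y$ is adjacent to all of $Y'$, then $|E|\le|Y|(|Y'|-1)\le h$. The same holds with the sides exchanged. So there is an arc $a\to b$ each of whose ends is adjacent to the whole opposite side.

A witness $z$ for this arc is adjacent to $a$ or to $b$. By symmetry, assume it is adjacent to $b$. By (W2), $b\to z$, and $z$ has no other neighbour. Deleting $z$ leaves a bipartite graph with $m-1\ge4$ vertices and at least $h$ edges. This graph must be complete bipartite and balanced, so each side has at least two vertices.

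Choose $b'\ne b$ on the side of $b$, and $a'\notin\{a,z\}$ on the side of $a$. Consider the arc between $a$ and $b'$. Every other vertex except $z$ is adjacent to one of its ends and has two common neighbours with the other. By (W2), its witness must be $z$.

If $a\to b'$, the path $a\to b\to z$ contradicts (W1). If $b'\to a$, then (C) applied to the cycle $b',a,b,a'$ gives $b'\to a'\to b$. Now the path $b'\to a'\to b\to z$ contradicts (W1).

**Step 2: the graph is a blow-up of the 5-cycle.** Take a shortest odd cycle, of length $\ell\ge5$. It has no chords. A vertex outside it has at most two neighbours on it. Indeed, three neighbours would cut the cycle into three paths of length at least two, and an odd one among them would yield a shorter odd cycle.

By Mantel's theorem, a triangle-free graph on $s$ vertices has at most $\lfloor s^2/4\rfloor$ edges. Hence
$$|E|\le \ell+2(m-\ell)+\Big\lfloor\frac{(m-\ell)^2}{4}\Big\rfloor\le 2m-5+\Big\lfloor\frac{(m-5)^2}{4}\Big\rfloor=h+1. \tag{2}$$
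Equality must hold throughout. So $\ell=5$, and each outside vertex has exactly two neighbours on the cycle. These are non-adjacent, so they are the neighbours of a unique cycle vertex. Put the outside vertex in the *class* of that cycle vertex.

We obtain classes $Y_0,\dots,Y_4$, indexed modulo 5. Since there are no triangles, edges join only consecutive classes. The graph with all such edges is still triangle-free and non-bipartite, so it also obeys (2). Therefore all these edges are present.

**Step 3: locating witnesses.** Call an arc *forward* if it goes from some $Y_t$ to $Y_{t+1}$, and *backward* otherwise. A *pentagon* is a cycle with one vertex in each class. By (C), a pentagon has two or three forward arcs. By (C) for 4-cycles, this number does not change when one vertex is replaced by another of its class. Reversing the numbering if necessary, assume that every pentagon has three.

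We claim that if $z$ witnesses $a\to b$, then one of the following holds.

(i) The vertex $z$ is adjacent to neither $a$ nor $b$, and $a\to b$ is forward. On every pentagon through $a,b,z$, each of the two-edge paths joining $z$ to $a$ and to $b$ has exactly one forward arc.

(ii) Either $a\to b\to z$ or $z\to a\to b$ is a directed path through three different classes, and its middle vertex is alone in its class.

Two vertices of the same class have at least two common neighbours. So by (W2), $z$ is not in the class of $a$ or of $b$. If $z$ is adjacent to $a$ or $b$, then (W2) gives (ii).

Otherwise, traverse a pentagon through $a,b,z$ in the direction of $a\to b$. By (W1), each of the two paths in (i) contains an arc in this direction. Together with $a\to b$, this makes at least three such arcs. So the direction is forward and there are exactly three, which gives (i).

**Step 4: the orientation.** There is a backward arc, and it must satisfy (ii). After rotating the indices, we have a path $y_0\to y_4\to y_3$ with $y_0\in Y_0$, $y_3\in Y_3$ and $Y_4=\{y_4\}$. In each pentagon through this path, the other three arcs are forward. Thus
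$$y_0\to y_1\to y_2\to y_3\qquad\text{for all } y_1\in Y_1,\ y_2\in Y_2 .$$

Suppose that $w\to y_2$ for some $w\in Y_3$ and $y_2\in Y_2$. Then $w\neq y_3$, so $w$ is not alone in its class. Also, no arc goes from $y_2$ to $Y_1$. So this backward arc fails (ii), a contradiction. Hence all arcs between $Y_2$ and $Y_3$ are forward. Symmetrically, so are all arcs between $Y_0$ and $Y_1$.

Now consider a witness for $y_0\to y_1$. In case (i) it would lie in $Y_3$, but both arcs of any two-edge path from $y_1$ to $Y_3$ are forward. So (ii) holds. Since $y_4\to y_0$ is not an arc, we get $Y_1=\{y_1\}$. The symmetric argument for $y_2\to y_3$ gives $Y_2=\{y_2\}$.

Consequently,
$$|E|=2(|Y_0|+|Y_3|)+1=2m-5.$$
By the equality in (2), $m\le6$. If $m=5$, the paths $y_0\to y_4\to y_3$ and $y_1\to y_2$ cover $X$. If $m=6$, the remaining vertex lies in $Y_0$ or $Y_3$, and it extends the second path. ∎
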